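\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning Acceptance Boundaries via Queries:\\ One Binary Search per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ stakeholders judges lotteries over $m$ alternatives by a hidden linear threshold rule, and a learner sees only their verdicts. Teh and Goldberg (2026) determined exactly when these verdicts fix a stakeholder's normalized acceptance boundary, and proved that recovering the boundaries takes $\Theta(nm\log(1/\varepsilon))$ queries at precision $\varepsilon$. Their proof locates $m-1$ points on each boundary and reconstructs the hyperplane through them. We give a simpler proof of the full theorem, in which one point suffices. All candidate boundaries cross a suitable line segment at different places, so a single search of a sorted list identifies the true one. The argument also yields the optimal leading constant: the query complexity is $nm\log_2(1/\varepsilon)+\mathcal{O}(nm)$.
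\end{abstract}

\section{Introduction}\label{sec:intro}

A developer plans to split traffic among three versions of an AI assistant, and an auditor will pass or fail each proposed split. The first two versions beat the auditor's standard, and the third misses it. If we take the third version's deficit as the unit, the three margins are $(g_1,g_2,-1)$. Suppose the developer knows only that $g_1$ and $g_2$ are integers between $1$ and $9$. It could find $g_1$ by testing mixtures of the first and third versions, and then find $g_2$ in the same way. But it could also mix all three in the proportions $10:1:t$. This split passes exactly when $t\le 10g_1+g_2$. If the largest passing value of $t$ is $47$, then $g_1=4$ and $g_2=7$, so one search has revealed the whole rule.

The general form of this problem was studied by \citet{tg2026distances}. A split is a \emph{lottery} over $m$ alternatives, and each stakeholder, or \emph{agent}, accepts the lotteries in a hidden halfspace. To choose a compromise when the agents conflict, one needs the distance from a lottery to each agent's acceptance boundary. The main theorem of \citet[Theorem~3.1]{tg2026distances} says for which agents accept/reject answers determine this boundary, and how many answers are needed. Its proof follows the first of the two strategies above: it searches $m-1$ edges of the simplex and then assembles a hyperplane from the results. Can the second strategy, which has nothing to assemble, prove the same theorem?

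\subsection{Our Results}

We show that it can. After fixing the model in Section~\ref{sec:prelim}, we present in Section~\ref{sec:one} an algorithm that runs at most one binary search per agent, and use it to reprove all three parts of the theorem (Theorem~\ref{thm:main}). The complete proof is in Appendix~\ref{app:main}, and it invokes no earlier result. The one algebraic fact behind the algorithm is that distinct polynomials take distinct values at all sufficiently small positive arguments.

Section~\ref{sec:more} contains three supplements, none of which is needed for the main proof. First, we determine the query complexity up to an additive $\mathcal{O}(nm)$, where it was previously known up to a constant factor (Corollary~\ref{cor:sharp}). Second, the search can be run in polynomial time (Proposition~\ref{prop:time}). Third, the characterization carries over from the simplex to every polytope (Proposition~\ref{prop:polytope}), which answers a question of \citet[Appendix~A.4]{tg2026distances}. We do not revisit their results on optimization loss or on sampling agents.

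\subsection{Related Work}

Theorem~\ref{thm:main} is due to \citet{tg2026distances}. The query model and the edge-search procedure come from \citet{choo2026}, and \citet{tg2026count} use that procedure as a subroutine for minimizing the number of rejections. Every earlier proof of the upper bound that we know of goes through these edge searches. We keep two steps from this line of work: we begin by querying the pure lotteries, and our lower bound is the counting argument of \citet{tg2026distances}, applied to a smaller family. Our contribution is to replace the recovery procedure and the proof of non-identifiability. Coefficient-by-coefficient search also appears in learning linear utilities from revealed preferences \citep{balcan2014}.

The nearest antecedent of our search is the work of \citet{nowak2011} on generalized binary search over finite hypothesis classes, including halfspaces of $\mathbb{R}^d$. His Example~1 observes that a path from a known positive point to a known negative point, crossing one candidate boundary at a time, contains a query that halves the candidates. We use this idea with one explicit segment that serves for every step. The segment stays inside the simplex, and its starting point screens out the agents whose boundaries only touch the simplex. We do not use his theorems, which require a connectivity condition and a bound on a coherence parameter.

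The choice of the segment borrows two classical devices. Breaking ties by adding $(\theta,\theta^2,\dots,\theta^m)$ is the perturbation method of \citet{charnes1952}, and packing many coefficients into one number is Kronecker substitution \citep[see][]{vzgg2013}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{tg2026distances}. There are $n$ agents and $m\ge2$ alternatives, the latter indexed by $[m]:=\{1,\dots,m\}$. Lotteries are the points of $\Delta:=\{\bx\in\mathbb{R}^m_{\ge0}:\sum_jx_j=1\}$, and $\be_j$ is the pure lottery on alternative $j$. For $M\subseteq[m]$, put $\one_M:=\sum_{j\in M}\be_j$, and let $\one:=\one_{[m]}$.

We treat the agents one at a time, so subscripts refer to alternatives. An agent is a pair $(u,\tau)\in[0,1]^m\times(0,1]$, and her \emph{acceptable set} is $A:=\{\bx\in\Delta:\langle u,\bx\rangle\ge\tau\}$. The model requires that $M:=\{j:u_j\ge\tau\}$ be neither empty nor all of $[m]$. She \emph{strictly accepts} alternative $j$ if $u_j>\tau$. She is \emph{distance-underdetermined} if she strictly accepts no alternative and $|M|\le m-2$. The set of such agents in an instance is denoted by $B$.

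\textbf{Membership queries.} A membership query \citep{angluin1988} names an agent and a lottery, and reveals whether the lottery lies in her acceptable set. Let $q=1/\varepsilon\ge2$ be a known integer. An agent is \emph{$\varepsilon$-quantized} if $\tau$ and all $u_j$ are multiples of $\varepsilon$, and an instance is $\varepsilon$-quantized if all of its agents are.

\textbf{Normalized boundaries and margin vectors.} With $\bar u:=\frac1m\sum_ju_j$, the agent's \emph{normalized boundary} is
\begin{equation}\label{eq:boundary}
(\hat u,\hat\tau):=\frac{(u-\bar u\one,\ \tau-\bar u)}{\|u-\bar u\one\|},
\end{equation}
where the norm is Euclidean. As in the opening example, it is easier to measure everything against one rejected alternative $b\notin M$. The \emph{margin vector} relative to $b$ is
\begin{equation}\label{eq:margin}
g:=\frac{u-\tau\one}{\tau-u_b}.
\end{equation}
Thus $g_b=-1$, and a lottery $\bx$ is accepted exactly when $\langle g,\bx\rangle\ge0$.

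For fixed $b$, \emph{the margin vector and the normalized boundary determine each other}. Indeed, both formulas are invariant under the maps $(u,\tau)\mapsto(\alpha u+\beta\one,\alpha\tau+\beta)$ with $\alpha>0$, and both $(g,0)$ and $(\hat u,\hat\tau)$ arise from $(u,\tau)$ by such maps. Hence \eqref{eq:boundary} applied to $(g,0)$ gives $(\hat u,\hat\tau)$, and \eqref{eq:margin} applied to $(\hat u,\hat\tau)$ gives $g$.

\section{Learning from a Single Search}\label{sec:main}

\subsection{What One Segment Reveals}\label{sec:one}

Fix a rejected alternative $b$ and a vector $\by$ with positive coordinates. As $t\ge0$ grows, the lottery
\[
\bx(t):=\frac{\by+t\be_b}{\sum_jy_j+t}
\]
moves along a segment toward $\be_b$. Because $g_b=-1$,
\begin{equation}\label{eq:key}
\bx(t)\text{ is accepted}\iff t\le\langle g,\by\rangle .
\end{equation}
Queries on this segment therefore compare the single unknown number $\langle g,\by\rangle$ with numbers of our choice. Algorithm~\ref{alg:one} chooses $\by$ so that this number identifies $g$.

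\begin{algorithm}[ht]
\caption{Learning one agent with one search}\label{alg:one}
\textbf{Input:} Query access to an agent, and a finite class $\cC$ of pairs $(u,\tau)$ that contains hers.\\
\textbf{Output:} Her acceptable set if she is distance-underdetermined, and her normalized boundary otherwise.
\begin{algorithmic}[1]
\State Query $\be_1,\dots,\be_m$ to find $M$, and let $b$ be the first index outside $M$.
\State Let $G$ be the set of margin vectors, relative to $b$, of the members of $\cC$ that have the same set $M$ and strictly accept some alternative.
\State\label{line:theta} Set $\by:=\one_M+(\theta,\theta^2,\dots,\theta^m)$, with $\theta>0$ chosen so that the numbers $\langle h,\by\rangle$, $h\in G$, are positive and distinct.
\If{the agent accepts $\bx(0)$}
  \State By binary search, find the $h\in G$ with the largest $t=\langle h,\by\rangle$ such that she accepts $\bx(t)$.
  \State \Return the normalized boundary with margin vector $h$.
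\ElsIf{$|M|=m-1$}
  \State \Return the normalized boundary with margin vector $-\be_b$.
\Else
  \State \Return the set $\mathrm{conv}\{\be_j:j\in M\}$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{tg2026distances}, Theorem~3.1]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item On every $\varepsilon$-quantized instance, a deterministic algorithm can find the normalized boundaries of all agents outside $B$, and the acceptable sets of all agents in $B$, with $\mathcal{O}(nm\log(1/\varepsilon))$ queries.
\item For every agent in $B$, infinitely many normalized boundaries agree with her on all queries.
\item For $m\ge3$, any deterministic algorithm that recovers all normalized boundaries needs $\Omega(nm\log(1/\varepsilon))$ queries on some $\varepsilon$-quantized instance with $B=\varnothing$.
\end{enumerate}
\end{theorem}

As in the original statement, the competing boundaries in (ii) need not be quantized.

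The proof (Appendix~\ref{app:main}) shows that Algorithm~\ref{alg:one} is correct for \emph{every} finite class $\cC$ and makes at most
\begin{equation}\label{eq:count}
m+1+\lceil\log_2|\cC|\rceil
\end{equation}
queries. This also gives the converse of (ii) for arbitrary real parameters. If two agents agree on all queries, let $\cC$ consist of just these two. The algorithm has the same output on both, so if either is not distance-underdetermined, their normalized boundaries coincide.

\textbf{Comparison with the edge-search proof.} For (i), \citet[Appendix~B.1]{tg2026distances} use the spacing of fractions with bounded denominator to make each edge search exact. They run two rounds of such searches, choosing the edges of the second round from the results of the first. They then prove that the $m-1$ points found are affinely independent, solve for a normal vector, and orient it. \citet{choo2026} give explicit formulas for the coefficients, but need the same spacing argument and the same two rounds. Here, \eqref{eq:key} and the choice of $\theta$ replace all of these steps, and quantization is used only to count the candidates.

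For (ii), the earlier proof rests on a separate lemma, which parametrizes all consistent boundaries by a quadratic equation, and on the positive definiteness of the quadratic form. Here it is enough to vary one utility.

\subsection{Sharper Bounds and Extensions}\label{sec:more}

Both the upper and the lower bound in our proof are essentially the logarithm of a number of candidates. Counting more carefully makes them nearly meet. Let $Q^*$ be the least worst-case number of queries of a deterministic algorithm for the task in Theorem~\ref{thm:main}(i).

\begin{corollary}\label{cor:sharp}
For all $n\ge1$, $m\ge2$, and $q=1/\varepsilon\ge2$,
\[
m\log_2(q+1)-5\ \le\ \frac{Q^*}{n}\ \le\ m\log_2(q+1)+m+\log_2m+2 .
\]
In particular, $Q^*=nm\log_2(1/\varepsilon)+\mathcal{O}(nm)$.
\end{corollary}

The edge searches use $2(m-1)\log_2q+\mathcal{O}(m)$ queries per agent. For $m=10$ and $q=32$, the parameters in the experiments of \citet{tg2026distances}, their learner uses $109$ queries for exact recovery, while Algorithm~\ref{alg:one} needs at most $65$.

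Theorem~\ref{thm:main} counts only queries, and Algorithm~\ref{alg:one} as written lists an exponentially large set $G$. The list can be avoided by reading the coordinates of $g$ from $\langle g,\by\rangle$ like digits, at the cost of a constant factor in the number of queries.

\begin{proposition}\label{prop:time}
For an $\varepsilon$-quantized agent, the output of Algorithm~\ref{alg:one} can be computed in time polynomial in $m$ and $\log(1/\varepsilon)$, using at most one binary search and $\mathcal{O}(m\log(1/\varepsilon))$ queries.
\end{proposition}

Finally, replace $\Delta$ by a known polytope $P$ with $m$ vertices. An agent is now an affine function $f$ on the affine hull of $P$, whose acceptable set $\{\bz\in P:f(\bz)\ge0\}$ is neither empty nor all of $P$. Her normalized boundary is $f$ divided by the length of its gradient within the affine hull. Knowing this boundary thus amounts to knowing $f$ up to a positive factor.

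\begin{proposition}\label{prop:polytope}
The answers to all queries in $P$ determine the normalized boundary if and only if $f$ is positive somewhere on $P$ or the acceptable set is a facet of $P$. If $f$ belongs to a known finite class $\cC$, then $m+1+\lceil\log_2|\cC|\rceil$ queries find the normalized boundary when it is determined, and the acceptable set otherwise.
\end{proposition}

\section{Conclusion}

Once an agent's rule is known to lie in a finite class, one well-chosen boundary point carries as much information as $m-1$ of them. This observation shortens the proof of the identification theorem and sharpens its bound. The price lies in the queries themselves. Edge searches mix two alternatives with probabilities of $\mathcal{O}(\log(1/\varepsilon))$ bits, whereas the queries in Proposition~\ref{prop:time} mix all alternatives with probabilities of $\mathcal{O}(m\log(1/\varepsilon))$ bits. The model does not charge for this, but a human respondent might. We leave open whether the leading constant of Corollary~\ref{cor:sharp} can be attained with queries of low precision.

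\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{(i) Recovery.} Run Algorithm~\ref{alg:one} on an agent with margin vector $g$. For $h\in G$,
\[
\langle h,\by\rangle=\sum_{j\in M}h_j+h_1\theta+h_2\theta^2+\dots+h_m\theta^m .
\]
These are finitely many distinct polynomials in $\theta$. Their constant terms are positive, since each $h$ is nonnegative on $M$ and positive somewhere on $M$. Hence every sufficiently small $\theta>0$ works in Line~\ref{line:theta}.

If the agent strictly accepts some alternative, then $g\in G$. By~\eqref{eq:key}, she accepts $\bx(0)$, and binary search in the sorted list of the numbers $\langle h,\by\rangle$ finds $\langle g,\by\rangle$ with at most $\lceil\log_2|G|\rceil$ queries. These numbers are distinct, so this identifies $g$.

Otherwise, $g$ is zero on $M$ and negative elsewhere, so her acceptable set is $\mathrm{conv}\{\be_j:j\in M\}$. She rejects $\bx(0)$, because $y_b>0$. If $|M|=m-1$, then $g=-\be_b$; if not, she is distance-underdetermined. In both cases the output is correct.

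This proves~\eqref{eq:count}. Taking $\cC$ to be the class of all $\varepsilon$-quantized agents, we have $|\cC|\le(q+1)^{m+1}$, so each of the $n$ agents receives $\mathcal{O}(m\log q)$ queries.

\textbf{(ii) Agents in $B$.} Such an agent rejects two alternatives $b\ne c$. Replace $u_c$ by any number in $[0,\tau)$. The margin vector relative to $b$ remains zero on $M$ and negative elsewhere, so no answer changes. Different choices give different values of $g_c$, and therefore different normalized boundaries.

\textbf{(iii) Lower bound.} Let $\tau=\varepsilon$, $u_1=0$, and $u_2=1$, and let $u_3,\dots,u_m$ range over $\{0,\varepsilon,\dots,1\}$. These $(q+1)^{m-2}$ agents strictly accept alternative~$2$, so none is distance-underdetermined. Their margin vectors relative to $b=1$ are the distinct vectors $qu-\one$. On instances made of $n$ such agents, a correct algorithm thus has $(q+1)^{n(m-2)}$ different outputs. A binary decision tree with this many leaves has depth at least $n(m-2)\log_2(q+1)\ge\frac13nm\log_2(1/\varepsilon)$. \qed

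\subsection{Proof of Corollary~\ref{cor:sharp}}

\textbf{Upper bound.} Subtract $\min_ju_j$ from the threshold and from all utilities of an $\varepsilon$-quantized agent. Since $\min_ju_j<\tau$, the result is again an $\varepsilon$-quantized agent, and it has the same margin vectors. We may therefore take $\cC$ to be the class of $\varepsilon$-quantized agents with a zero utility. Then $|\cC|\le mq(q+1)^{m-1}\le m(q+1)^m$, and \eqref{eq:count} gives the bound.

\textbf{Lower bound.} For coprime integers $1\le r<d\le q$, let $\tau=r\varepsilon$, $u_1=0$, and $u_2=d\varepsilon$, and let the other utilities range over $\{0,\varepsilon,\dots,1\}$. Each such agent strictly accepts alternative~$2$. Her margin vector relative to $b=1$ is $g=u/\tau-\one$. It determines $d/r=g_2+1$, hence $r$ by coprimality, and hence $\tau$ and $u$. So all these agents have different normalized boundaries.

Among the $\binom q2$ pairs $r<d$ in $[q]$, a given $k\ge2$ divides both entries of exactly $\binom{\lfloor q/k\rfloor}{2}\le k^{-2}\binom q2$ pairs. Since $\sum_{k\ge2}k^{-2}<\frac23$, at least $q(q-1)/6$ pairs are coprime. As $q\ge\frac23(q+1)$ and $q-1\ge\frac13(q+1)$, this is at least $(q+1)^2/27$. The family thus has at least $(q+1)^m/27$ members, and the decision-tree argument in Appendix~\ref{app:main} gives $Q^*\ge n(m\log_2(q+1)-\log_227)$. Finally, $\log_227<5$. \qed

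\subsection{Proof of Proposition~\ref{prop:time}}

Find $M$ and $b$ as in Algorithm~\ref{alg:one}, and define $\by$ with $\theta:=1/(8q^3)$. An agent who strictly accepts no alternative rejects $\bx(0)$ and is handled as before. For any other agent, write
\[
t^*:=\langle g,\by\rangle=\sum_{j=0}^mc_j\theta^j,\qquad\text{where } c_0:=\sum_{j\in M}g_j\ \text{ and }\ c_j:=g_j\ \text{ for }j\in[m].
\]
Every $c_j$ is a fraction with denominator $q(\tau-u_b)\in[q]$. Moreover, $1/q\le c_0\le mq$, and $|c_j|\le q$ for $j\ge1$. Hence
\begin{equation}\label{eq:tail}
\Big|\sum_{\ell>j}c_\ell\theta^{\ell-j}\Big|\le\frac{q\theta}{1-\theta}\le\frac1{4q^2}\qquad\text{for }0\le j\le m.
\end{equation}
The case $j=0$ shows that $0<t^*<mq+1$, so the agent accepts $\bx(0)$. By~\eqref{eq:key}, bisecting $[0,mq+1]$ with $\mathcal{O}(m\log q)$ queries yields a rational number $s$ with $|s-t^*|\le\theta^{m+1}$.

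We now recover $c_0,\dots,c_m$ in order, without further queries. Given $c_0,\dots,c_{j-1}$, compute $s_j:=\theta^{-j}(s-\sum_{\ell<j}c_\ell\theta^\ell)$. By~\eqref{eq:tail},
\[
|s_j-c_j|\le\frac1{4q^2}+\theta<\frac1{2q^2}.
\]
Distinct fractions with denominators at most $q$ are at least $1/q^2$ apart, so $c_j$ is the only such fraction this close to $s_j$. Legendre's theorem states that if $|x-a/d|<1/(2d^2)$ for integers $a$ and $d\ge1$, then $a/d$ is a convergent of the continued fraction of $x$ \citep[Theorem~184]{hw2008}. We can therefore find $c_j$ by listing the convergents of $s_j$ with Euclid's algorithm.

All numbers involved have $\mathcal{O}(m\log q)$ bits, so this computes $g$ in polynomial time. Applying~\eqref{eq:boundary} to $(g,0)$ gives the normalized boundary exactly, as a rational vector divided by the square root of a rational number. \qed

\subsection{Proof of Proposition~\ref{prop:polytope}}

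Let $\bz_1,\dots,\bz_m$ be the vertices of $P$, and implement a query $\bx\in\Delta$ by querying $\sum_jx_j\bz_j$. This point is accepted exactly when $\sum_jx_jf(\bz_j)\ge0$. After a shift and a positive scaling, the pair $((f(\bz_j))_{j\in[m]},0)$ is an agent in the sense of Section~\ref{sec:prelim}. We can thus run Algorithm~\ref{alg:one} for any finite class containing $f$, with the query bound~\eqref{eq:count}. To compare $f$ with a function $f'$ that gives the same answers, we use the class $\{f,f'\}$, for which the two runs are identical.

\textbf{Case 1: $f$ is positive somewhere on $P$.} Then $f$ is positive at a vertex, so the binary search finds $(f(\bz_j))_{j\in[m]}$ up to a positive factor. These values determine $f$ on the affine hull of $P$. The same run results from $f'$, which is therefore a positive multiple of $f$.

\textbf{Case 2: $f\le0$ on $P$.} Then $\bx(0)$ is rejected, and the acceptable set is the proper face $A=\mathrm{conv}\{\bz_j:j\in M\}$, which the vertex queries reveal. Since $f'$ also rejects $\bx(0)$, it too is nonpositive on $P$, and so it vanishes on $A$.

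If $A$ is a facet, then $f$ and $f'$ vanish on the hyperplane spanned by $A$ and are negative at $\bz_b$. This determines them up to a positive factor.

If $A$ is not a facet, it is properly contained in one. Choose an affine function $\varphi$ that vanishes on this facet and is negative on the rest of $P$. For every $\lambda\ge0$, the function $f+\lambda\varphi$ is zero on $A$ and negative on $P\setminus A$, so it gives the same answers as $f$. The nonzero functions $f$ and $\varphi$ have different zero sets in $P$, so they are linearly independent. Different values of $\lambda$ therefore give different normalized boundaries. \qed

\end{document}
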